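# A Logarithmic Gain in Approximation by Locally Connected Two-Hidden-Layer ReLU Networks in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-hidden-layer ReLU networks on $[-1,1]^d$ whose second layer is fixed in advance. Each of its $N$ neurons reads its own $d+1$ first-layer neurons, and all its nonzero weights are equal, as are all its thresholds. For $d\ge3$, we prove that these networks approximate every continuous function uniformly, with error at most a constant times its modulus of continuity at $(N\log N)^{-1/d}(\log\log N)^{3/d}$. On Hölder classes of order at most one, this matches, up to a power of $\log\log N$, the lower bound for every ReLU architecture of bounded depth with $O(N)$ parameters. The same estimate holds for linear combinations of $N$ affine copies of one pyramid function. The case $d=2$ remains open.

## 1. Introduction

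Let $r(t)=\max\{0,t\}$ be the rectified linear unit (ReLU), applied to vectors componentwise. Feedforward networks with one and two hidden layers compute, respectively,

$$O^Tr(A_1x+\Theta_1)\qquad\text{and}\qquad O^Tr\big(A_2\,r(A_1x+\Theta_1)+\Theta_2\big).\tag{1}$$

Pinkus [1] suggested that the second model may be a substantially better approximator. Both models are dense in the continuous functions on a cube [2], so the question is one of complexity. How many parameters does a given accuracy require, and how much is lost when weights are shared and connections are local?

Chen, Yu, and Li [3] built bivariate network operators with both features in an extreme form. Their matrix $A_2$ is block diagonal, with four entries $-1/2$ in each row, and $\Theta_2$ is the vector of ones. With $N$ neurons in the second layer, their error estimate for Lipschitz functions is $O(N^{-1/4})$. They did not determine what this architecture can achieve.

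There are two benchmarks for $\beta$-Hölder functions of $d$ variables, $0<\beta\le1$, and networks with $W$ parameters. The first is $W^{-\beta/d}$. One hidden layer attains this rate [4], and no method whose parameters depend continuously on the target can improve it [5].

The second is $(W\log W)^{-\beta/d}$. By the VC-dimension estimate of [6], no architecture of bounded depth can improve this rate. Yarotsky [7] gained the logarithm for univariate Lipschitz functions, with networks of depth six that store and reuse patterns. Shen, Yang, and Zhang [8] gained it in every dimension by bit extraction, with about thirty or more hidden layers. Nagler [9] recently obtained the corresponding rate for higher smoothness.

These constructions rely on reusing hidden neurons and on decoding in later layers. The architecture of [3] allows neither, since its output is just a sum of $N$ functions of bounded complexity. One might therefore expect it to be limited by the first benchmark. We show that for $d\ge3$ it reaches the second, up to a power of $\log\log N$. To our knowledge, no improvement on $N^{-\beta/d}$ was known for sums of $N$ ReLU networks of bounded size.

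The gain comes from cancellation. We arrange $J2^{J-1}$ rectangles of equal area so that, after a slight perturbation, the sum of any subfamily has only $2^{J+1}$ corners. The underlying combinatorics is that of the butterfly switching network and of planar binary nets; see Bilyk and Feldheim [10] for the correspondence between nets and signs on rectangles of equal area. We thicken the rectangles into plates, expand the target in plates by a localized form of the inversion formula for the two-plane transform [11], and sample the expansion in the manner of Maurey and Barron [12].

Section 2 defines the networks and states the results. Section 3 contains the proofs, and Section 4 discusses their scope.

## 2. The Locally Connected Networks and Their Approximation Properties

A *block* on $\mathbb R^d$ is a function

$$r\Big(1-\frac12\sum_{i=1}^{d+1}r(\ell_i(x))\Big),\qquad \ell_1,\dots,\ell_{d+1}\text{ affine}.\tag{2}$$

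The factor $1/2$ can be absorbed into the $\ell_i$. Let $\Sigma_N$ be the set of linear combinations of at most $N$ blocks. Write $\|\cdot\|$ for the uniform norm on $[-1,1]^d$, and put

$$\omega(f;t)=\sup_{|x-x'|_\infty\le t}|f(x)-f(x')|,\qquad t_N=\Big(\frac{(\log\log N)^3}{N\log N}\Big)^{1/d}.$$

**Theorem 1.** *Let $d\ge3$. There is a constant $C$, depending only on $d$, such that for every $N\ge16$ and every continuous $f$ on $[-1,1]^d$, some $\mathcal N\in\Sigma_N$ satisfies*

$$\|f-\mathcal N\|\le C\,\omega(f;t_N).\tag{3}$$

Let $\mathcal H^\beta$ consist of the functions with $\|f\|\le1$ and $\omega(f;t)\le t^\beta$ for all $t>0$.

**Corollary 2.** *For $d\ge3$, $0<\beta\le1$, and $N\ge16$,*

$$\frac{c}{(N\log N)^{\beta/d}}\le\sup_{f\in\mathcal H^\beta}\inf_{\mathcal N\in\Sigma_N}\|f-\mathcal N\|\le\frac{C(\log\log N)^{3\beta/d}}{(N\log N)^{\beta/d}},\tag{4}$$

*where $c,C>0$ depend only on $d$.*

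The lower bound is the known one [6–8]. It holds, with an appropriate constant, for every ReLU architecture of bounded depth with $O(N)$ parameters. Thus, on these classes, restricting to two hidden layers, local connections, and a fixed second layer costs at most a power of $\log\log N$.

Up to a constant factor and a linear change of variables, the kernel of [3] is the case $d=2$ of the pyramid

$$\sigma(x)=r(1-|x_1|-\dots-|x_d|).$$

**Corollary 3.** *For $d\ge3$, estimate (3) also holds with $\mathcal N=\sum_{i=1}^Nc_i\,\sigma\circ\varphi_i$, for suitable real numbers $c_i$ and affine maps $\varphi_i:\mathbb R^d\to\mathbb R^d$.*

*Remark 4.* In the notation of (1), $\Sigma_N$ is the class with

$$A_2=-\tfrac12\,I_N\otimes(\underbrace{1,\dots,1}_{d+1}),\qquad\Theta_2=(1,\dots,1)^T.$$

Only $A_1$, $\Theta_1$, and $O$ depend on $f$. For $d=3$, this is exactly the second layer of [3]. Unlike in [3], the first layer is free.

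*Remark 5.* By [5], any continuous rule assigning $O(N)$ parameters to $f\in\mathcal H^\beta$ has worst-case error at least $cN^{-\beta/d}$. Hence no network operator with continuously chosen weights attains the upper bound in (4) for large $N$.

## 3. Proof of the Main Results

Throughout, $d\ge3$, and constants depend only on $d$. We rescale the cube to $[-n,n]^d$, with $n$ sufficiently large, and aim to approximate a 1-Lipschitz function with error $O(1)$. Set

$$Q=[-2n,2n]^d,\quad L=\log n,\quad\delta=L^{-5d-1},\quad p=\log(1/\delta),$$

$$B=\lceil L/\delta\rceil,\qquad J=\Big\lfloor\frac{L}{6d\log B}\Big\rfloor,\qquad T=J/p,$$

$$a_j=nB^{-j},\qquad b_j=nB^{j-2J},\qquad A=a_jb_j=n^2B^{-2J}.$$

Then $b_0\le b_j\le a_j$ for $1\le j\le J$, and

$$p\asymp\log L,\qquad J\asymp L/\log L,\qquad1\le T\le L,\qquad B^{2J}\le n^{1/(3d)}.\tag{5}$$

Write points of $\mathbb R^d$ as $(u,z)\in\mathbb R^2\times\mathbb R^{d-2}$. Define

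$$q(z)=r\Big(1-\sum_ir(-z_i)-r\Big(\sum_iz_i\Big)\Big),\qquad m=\int q.$$

The function $q$ has compact support, and $m>0$. For real $x,y$, put

$$K_{x,y}(u,z)=r\big(q(z)-r(x-u_1)-r(y-u_2)\big).$$

Since $r(r(s)-s')=r(s-s')$ for $s'\ge0$, this is one block. Its value is the length of the set of $s\in[0,q(z)]$ with $u_1+s\ge x$ and $u_2+q(z)-s\ge y$.

The *plate* over a rectangle $R=[x,x')\times[y,y')$ is

$$\Psi_R=K_{x,y}-K_{x',y}-K_{x,y'}+K_{x',y'}=\int_0^{q(z)}\mathbf 1_R(u_1+s,u_2+q(z)-s)\,ds.\tag{6}$$

This formula gives the following properties.

(A1) $0\le\Psi_R\le1$, and $\Psi_R$ is $C$-Lipschitz and vanishes outside $(R-[0,1]^2)\times\operatorname{supp}q$.

(A2) $\Psi_R$ is additive under subdivision of $R$.

(A3) $\int\Psi_R(u,z)\,du=|R|q(z)$.

(A4) $|\widehat\Psi_R(\xi)|\le m|R|\min\{1,\,2/((x'-x)|\xi_1|)\}$.

Let $\Psi_j$ be the plate over $[0,a_j)\times[0,b_j)$. For $1\le i<j\le J$, let $\Psi_{ij}$ be the plate over $[0,a_j)\times[0,b_i)$, a rectangle of area $AB^{i-j}$.

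We write rigid motions as $\gamma(x)=t+\rho x$ and put $d\gamma=dt\,d\rho$, where $d\rho$ is Haar probability measure on the orthogonal group. The measure $d\gamma$ is invariant under $\gamma\mapsto\gamma\tau$ for translations $\tau$. With $g^\gamma=g\circ\gamma^{-1}$,

$$\int g^\gamma(x)\,d\gamma=\int_{\mathbb R^d}g\qquad\text{for every }x.\tag{7}$$

We need four lemmas. For the first, call a pair $(j,w)$ with $1\le j\le J$, $w\in\{0,1\}^J$, and $w_j=0$ a *switch*. Put

$$x(w)=\sum_iw_ia_i,\qquad Y_j(w)=\sum_{i>j}w_ib_i,$$

and let $\tau_{j,w}$ be translation by $(x(w),Y_j(w))$ in the $u$-plane. For a set $E$ of switches, define

$$g_E^0=\sum_{(j,w)\in E}\Psi_j^{\tau_{j,w}}.$$

Computing these plates separately may take $J2^{J+1}$ blocks. A slight perturbation saves the factor $J$.

**Lemma 6.** *For every set $E$ of switches there is $g_E\in\Sigma_{2^{J+1}}$ with the following properties.*

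*(i) $0\le g_E\le J$, and $g_E$ is $CJ$-Lipschitz and vanishes outside a set $P$ with $|P|\le CJ2^JA$.*

*(ii) There are lists $\mathcal T_{ij}$ of $2^{J-1+j-i}$ translations, each of length at most $Cn$, such that*

$$g_E-g_E^0=\sum_{i<j}\sum_{\tau\in\mathcal T_{ij}}\varepsilon_\tau(E)\Psi_{ij}^\tau,\qquad\varepsilon_\tau(E)\in\{0,\pm1\}.$$

*(iii) $g_E^2\le g_E^0+\Gamma$, where $\Gamma\ge0$ and $\int\Gamma\le CJ2^JA/B$.*

*Moreover, $P$, $\mathcal T_{ij}$, and $\Gamma$ do not depend on $E$.*

*Proof.* Put $y(v)=\sum_iv_ib_i$. For a permutation $\pi$ of $\{0,1\}^J$, let

$$\Phi(\pi)=\sum_wK_{x(w),y(\pi(w))}.$$

Let $\pi_0$ be the identity. Obtain $\pi_j$ from $\pi_{j-1}$ by exchanging its values at $w$ and $w+e_j$ for every $(j,w)\in E$, where $e_j$ is the $j$th unit vector. Define

$$g_E=\Phi(\pi_0)-\Phi(\pi_J)\in\Sigma_{2^{J+1}}.$$

By induction, $\pi_{j-1}(w)$ agrees with $w$ in all coordinates $i\ge j$. By (6), the difference $\Phi(\pi_{j-1})-\Phi(\pi_j)$ is therefore the sum, over $(j,w)\in E$, of the plates over

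$$[x(w),x(w)+a_j)\times[Y_j(w)+\eta,\;Y_j(w)+b_j+\eta').\tag{8}$$

Here $\eta$ and $\eta'$ are numbers of the form $\sum_{i<j}v_ib_i\le2b_j/B$, with $v_i\in\{0,1\}$.

(i) Put $X_j(w)=\sum_{i<j}w_ia_i$. The plate over (8) is supported in

$$P_{j,w}=\big(X_j(w)+[-1,2a_j]\big)\times\big(Y_j(w)+[-1,2b_j]\big)\times\operatorname{supp}q.$$

For two distinct switches with the same $j$, either the values of $X_j$ differ by at least $Ba_j/2$, or those of $Y_j$ differ by at least $Bb_j/2$. These sets are thus disjoint for fixed $j$. So $\Phi(\pi_{j-1})-\Phi(\pi_j)$ is $C$-Lipschitz and lies between $0$ and the indicator of $P_j=\bigcup_wP_{j,w}$. Take $P=\bigcup_jP_j$.

(ii) The interval $[0,\sum_{i<j}v_ib_i)$ is the disjoint union, over $i<j$ with $v_i=1$, of the intervals

$$\sum_{i<k<j}v_kb_k+[0,b_i).$$

For each $i$, there are $2^{j-i-1}$ possible intervals. Apply (A2) at the lower and upper edges of (8), for each of the $2^{J-1}$ switches with this $j$.

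(iii) The proofs of (i) and (ii) show that we may take

$$\Gamma=\sum_{i<j}\sum_{\tau\in\mathcal T_{ij}}\Psi_{ij}^\tau+2\sum_{j<k}\mathbf 1_{P_j\cap P_k}.$$

The first sum has integral at most $C2^JA\sum_{i<j}(2/B)^{j-i}$. If $k>j$ and $P_{k,w'}$ meets $P_{j,w}$, then $w'_i=w_i$ for $i<j$. This leaves at most $2^{k-j}$ values of $X_k(w')$, so

$$|P_{j,w}\cap P_k|\le C2^{k-j}a_kb_j=CA(2/B)^{k-j}.$$

Summation proves (iii). □

In the remaining lemmas, $F$ is a smooth 1-Lipschitz function supported in $Q$.

**Lemma 7.** *There are continuous functions $c_1(\gamma),\dots,c_J(\gamma)$, vanishing for $|t|>Cn$, with the following properties.*

*(i) $\int_{t\in Q'}c_j^2\,d\gamma\le C|Q'|$ for every cube $Q'$ of side $a_j$. In particular, $\int c_j^2\,d\gamma\le Cn^d$.*

*(ii) The function*

$$S=\frac1{J\sqrt A}\sum_{j=1}^J\int c_j(\gamma)\Psi_j^\gamma\,d\gamma\tag{9}$$

*satisfies $S=F+U+O(1)$ uniformly, where $|U|\le Cn$ and $|\nabla^kU|\le Cb_0^{1-k}$ for $1\le k\le3d$.*

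*Proof.* Fix a smooth function $\chi$ supported in $[-3,3]^2$ and equal to $1$ on $[-2,2]^2$. Put $\chi_j(u)=\chi(u_1/a_j,u_2/b_j)$ and

$$c_j(\gamma)=-\frac{\kappa}{\sqrt A}\int_{\mathbb R^2}\chi_j(u)\,\Delta F(\gamma(u,0))\,du,\qquad\kappa=\frac1{2\pi m(d-2)}.$$

(i) Let $\theta$ be uniformly distributed on the unit sphere of $\mathbb R^d$. Since $d\ge3$, each coordinate has a bounded density, and $(\theta_1,\theta_2)$ has a bounded density on $[-1/2,1/2]^2$. Hence

$$\mathbb P(|\theta_1|\le s,\ |\theta_2|\le s')\le Css'\qquad(s,s'>0).$$

As $\widehat\chi$ decays rapidly, a dyadic summation gives

$$\mathbb E\,|\widehat\chi(a_j|\xi|\theta_1,b_j|\xi|\theta_2)|^2\le\frac C{A|\xi|^2}.$$

Plancherel's theorem in $t$ now yields $\int c_j^2\,d\gamma\le C\int|\nabla F|^2$.

For $t\in Q'$, the coefficient depends only on $\Delta F$ within distance $5a_j$ of $Q'$. Subtract from $F$ its value at the center of $Q'$, and multiply by a cutoff at scale $a_j$ that equals $1$ on this neighborhood. The new function has bounded gradient and support of measure at most $C|Q'|$. Applying the preceding inequality to it proves (i).

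(ii) Fix $j$ and $x$, and write $S_j=A^{-1/2}\int c_j\Psi_j^\gamma\,d\gamma$. The substitution $t=x-\rho(u',z)$ gives

$$S_j(x)=-\kappa\iiint\Lambda(v,z)\,\Delta F(x+\rho(v,-z))\,d\rho\,dv\,dz,$$

where

$$\Lambda(v,z)=A^{-1}\int\chi_j(v+u')\Psi_j(u',z)\,du'.$$

Let $\mu(s)$ be the mean of $F$ over the sphere of radius $s$ about $x$. The mean of $\Delta F$ over that sphere is

$$\mu''+\frac{d-1}s\mu'=\frac1s\big(s\mu'+(d-2)\mu\big)'.$$

For $z\in\operatorname{supp}q$ and a unit vector $\vartheta\in\mathbb R^2$, put $\lambda(s)=\Lambda(\sqrt{s^2-|z|^2}\,\vartheta,z)$. Polar coordinates in $v$ give

$$S_j(x)=-\kappa\int\!\!\int_{S^1}\!\int_{|z|}^\infty\lambda\,\big(s\mu'+(d-2)\mu\big)'\,ds\,d\vartheta\,dz.\tag{10}$$

Let $l=1/\max\{|\vartheta_1|/a_j,|\vartheta_2|/b_j\}\ge b_0$. By (A3) and the choice of $\chi$, we have $\lambda=q(z)$ for $s\le l$ and $\lambda=0$ for $s\ge5l$. Also $|\lambda^{(k)}|\le C_kl^{-k}$. After two integrations by parts, the negative of the inner integral in (10) equals

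$$q(z)\big(|z|\mu'(|z|)+(d-2)\mu(|z|)\big)+\int_l^{5l}\big((d-3)\lambda'-s\lambda''\big)\mu\,ds.$$

Since $|\mu'|\le1$, the first term is $(d-2)q(z)F(x)+O(1)$. The second is $(\zeta*F)(x)$, where $\zeta$ is a smooth radial kernel, independent of $x$, with $\|\nabla^k\zeta\|_1\le C_kl^{-k}$.

Integrate over $z$ and $\vartheta$, and average over $j$. The choice of $\kappa$ gives $S=F+U+O(1)$. The bounds on $U$ follow from $|F|\le Cn$ and $|\nabla F|\le1$. □

The variance of our sampling will be governed by

$$V(x)=\frac1{JA}\sum_{j=1}^J\int\min\{c_j^2,T\}\,\Psi_j^\gamma(x)\,d\gamma.$$

By (7), $V\le mT$. Many plates with large coefficients can pass through one point. The next lemma uses the $J$ different plate lengths to show that such points are rare.

**Lemma 8.** *There is a constant $C_0$ such that $H=\{x\in Q:V(x)>C_0\}$ satisfies $|H|\le\delta|Q|$.*

*Proof.* Suppose that $|H|>\delta|Q|$. With $M_jg(\gamma)=A^{-1}\int g\Psi_j^\gamma$, we have

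$$C_0|H|\le\frac1J\sum_j\int\min\{c_j^2,T\}\,M_j\mathbf 1_H\,d\gamma.\tag{11}$$

Let $h_j$ be the function obtained by averaging $\mathbf 1_H$ over the cubes of the grid $a_j\mathbb Z^d$. These grids are nested, and each subdivides $Q$. We insert into (11) the inequality

$$\mathbf 1_H\le2h_j+r(h_{j+1}-2h_j)+(\mathbf 1_H-h_{j+1})$$

and estimate the three contributions.

First, for $t$ in a grid cube $Q'$, the value $M_jh_j(\gamma)$ is at most $m$ times the sum of the values of $h_j$ on boundedly many neighboring cubes. By Lemma 7(i),

$$\int c_j^2\,M_jh_j\,d\gamma\le C\int h_j=C|H|.$$

Second, $(\log2)\,r(s-2s')\le s\log(s/s')-s+s'$ for $s\ge0$ and $s'>0$. Also, $h_{j+1}=0$ wherever $h_j=0$, and $\int h_{j+1}\log h_j=\int h_j\log h_j$. Telescoping and Jensen's inequality give

$$\begin{aligned}(\log2)\sum_j\int r(h_{j+1}-2h_j)&\le\int h_{J+1}\log h_{J+1}-\int h_1\log h_1\\&\le|H|\log\frac{|Q|}{|H|}\le p|H|.\end{aligned}$$

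Since $\int M_jg\,d\gamma=m\int g$, the second contribution is at most $C(T/J)p|H|=C|H|$.

Third, $g=\mathbf 1_H-h_{j+1}$ has mean zero on every grid cube of side $a_{j+1}$, and $\|g\|_2^2\le|H|$. Poincaré's inequality and duality give $\int|\widehat g|^2|\xi|^{-2}\le Ca_{j+1}^2|H|$. By Cauchy–Schwarz,

$$\int|\widehat g|^2|\xi|^{-1}\le Ca_{j+1}|H|.$$

By (A4) and the bounded density of $\theta_1$, the rotational average of $|A^{-1}\widehat\Psi_j(\xi)|^2$ is at most $C/(a_j|\xi|)$. Thus $\int|M_jg|^2d\gamma\le C|H|/B$. Using $\min\{c_j^2,T\}\le\sqrt T|c_j|$, we bound the third contribution by

$$C\sqrt{Tn^d|H|/B}\le C|H|\sqrt{T/(\delta B)}\le C|H|.$$

None of these constants depends on $C_0$. Hence (11) is impossible when $C_0$ is large enough. □

We shall use Bernstein's inequality for Poisson sums [13]. Let $Y$ be the sum of a function $X$ over the points of a Poisson process with finite intensity $\nu$. If $|X|\le M$ and $\int X^2d\nu\le v$, then $\mathbb EY=\int X\,d\nu$ and

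$$\mathbb P(|Y-\mathbb EY|>s)\le2\exp\Big(-\frac{s^2}{2v+Ms}\Big).\tag{12}$$

The integral $\int X^2d\nu$ is the variance of $Y$.

**Lemma 9.** *There is a linear combination $G$ of at most $Cn^d(\log L)^3/L$ blocks such that $Z=G-S$ has the following properties.*

*(i) On $Q$, we have $|Z|\le L^2$, and $|Z(x)-Z(x')|\le1$ whenever $|x-x'|\le L^{-3}$.*

*(ii) $|\{x\in Q:|Z(x)|>C_1\}|\le8\delta|Q|$, for a constant $C_1$.*

*Proof.* We construct $G$ as a sum over independent Poisson processes of three types.

*Type I: small coefficients.* Let $\mathcal A=\{\pm2^k:1\le2^k<2\sqrt T\}$. When $0<|c_j(\gamma)|\le\sqrt T$, choose $\alpha\in\mathcal A$ of the same sign as $c_j(\gamma)$ and of least modulus at least $|c_j(\gamma)|$. Put $\phi_{j,\alpha}(\gamma)=c_j(\gamma)/\alpha$. In all other cases, put $\phi_{j,\alpha}(\gamma)=0$. Then $0\le\phi_{j,\alpha}\le1$, and

$$\sum_\alpha\alpha\phi_{j,\alpha}=c_j\mathbf 1_{\{|c_j|\le\sqrt T\}},\qquad\sum_\alpha\alpha^2\phi_{j,\alpha}\le1+2\min\{c_j^2,T\}.\tag{13}$$

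Choose $\Omega=\{\gamma:|t|\le Cn\}$ so large that every $c_j(\gamma\tau_{j,w})$ vanishes outside $\Omega$. For each $\alpha$, sample $\gamma\in\Omega$ with intensity $p(J2^{J-1})^{-1}d\gamma$. Given $\gamma$, put each switch $(j,w)$ into $E$ independently with probability $\phi_{j,\alpha}(\gamma\tau_{j,w})$. The corresponding summand is

$$\frac{\alpha}{p\sqrt A}\,g_E^\gamma.$$

By (13) and Lemma 6(ii), the expected sum of Type I is

$$\frac1{J\sqrt A}\sum_j\int_{|c_j|\le\sqrt T}c_j\Psi_j^\gamma\,d\gamma+\sum_{i<j}\int e_{ij}(\gamma)\Psi_{ij}^\gamma\,d\gamma.\tag{14}$$

Here the $e_{ij}$ are deterministic, vanish outside a set $\Omega'=\{|t|\le C'n\}$, and satisfy

$$|e_{ij}|\le\frac{C\sqrt T\,2^{j-i}}{J\sqrt A}.\tag{15}$$

By Lemma 6(iii), (7), and (13), the variance at $x$ is at most

$$\frac{m+2V(x)}p+\frac{CT}{pB}.$$

The expected number of blocks is at most $C|\mathcal A|pn^d/J\le Cp^2n^d/J$.

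*Type II: large coefficients.* For each $j$, sample $\gamma$ on $\{|c_j|>\sqrt T\}$ with intensity $p(JT)^{-1}c_j^2\,d\gamma$, and use the summand

$$\frac{T}{p\,c_j(\gamma)\sqrt A}\,\Psi_j^\gamma.$$

The expected sum is the part of (9) missing from the first term of (14). The variance at $x$ is at most $V(x)/p$. By Lemma 7(i), the expected number of blocks is at most $Cpn^d/T=Cp^2n^d/J$.

*Type III: correction of the mean.* For $i<j$, sample $\gamma\in\Omega'$ with intensity $L^{-2}2^{i-j}d\gamma$, and use the summand

$$-L^22^{j-i}e_{ij}(\gamma)\Psi_{ij}^\gamma.$$

The expected sum cancels the second term of (14). By (15), the variance is at most

$$\frac{CL^2T}{J^2}\sum_{i<j}(8/B)^{j-i}\le\frac{CL^2}{pB}\le\frac Cp.$$

The expected number of blocks is at most $CJn^d/L^2$.

*Choice of a realization.* Altogether,

$$\mathbb EG=S,\qquad\operatorname{Var}G(x)\le C(1+V(x))/p.\tag{16}$$

By (5), the expected number of blocks is at most $Cn^d(\log L)^3/L$. With probability at least $3/4$, the actual number is at most four times this bound. Since $\sqrt A\ge n^{1-1/(6d)}$ and $4^J\le n^{1/(6d)}$, every summand has supremum norm and Lipschitz constant at most $n^{-1/2}$.

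For $x\in Q\setminus H$, (12) and (16) give $\mathbb P(|Z(x)|>C_1)\le e^{-p}=\delta$ when $C_1$ is large enough. By Lemma 8, the set in (ii) has expected measure at most $2\delta|Q|$. So (ii) holds with probability at least $3/4$.

For (i), observe that a $\Lambda$-Lipschitz function $g$ vanishing outside a set $P$ satisfies

$$|g^\gamma(x)-g^\gamma(x')|^2\le\Lambda^2|x-x'|^2\big(\mathbf 1_P^\gamma(x)+\mathbf 1_P^\gamma(x')\big).$$

By (7), (A1), and Lemma 6(i), the three types contribute at most $CTJ^2|x-x'|^2$, $CT|x-x'|^2$, and $C|x-x'|^2$ to the variance of $Z(x)-Z(x')$. The total is at most $CL^3|x-x'|^2$. Together with (12), (16), and $V\le mT$, this gives

$$\mathbb P\big(|Z(x)-Z(x')|>\tfrac12\big)+\mathbb P\big(|Z(x)|>\tfrac12L^2\big)\le4e^{-cL^3}$$

whenever $|x-x'|\le2L^{-3}$.

Take an $n^{-d}$-net of $Q$ with $e^{O(L)}$ points. With probability $1-o(1)$, none of these events occurs at points of the net. When the bound on the number of blocks holds, $G$ has at most $n^d$ summands, and so is $n^{d-1/2}$-Lipschitz. The function $S=\mathbb EG$ satisfies the same Lipschitz bound. Thus (i) follows from the estimates on the net, and all the requirements hold together with positive probability. □

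*Proof of Theorem 1.* We first approximate $F$ on $[-n,n]^d$. Lemmas 7 and 9 give

$$F=G-Z-U+O(1),\tag{17}$$

so it remains to approximate $Z$ and $U$ with few blocks.

Put $Z_0=\operatorname{sign}(Z)\,r(|Z|-C_1-1)$. Then $|Z-Z_0|\le C$, and $Z_0$ also satisfies Lemma 9(i). We apply to $Z_0$ an operator of the kind used in [3]. Take the compactly supported block

$$\sigma_0(x)=r\Big(1-\sum_{i=1}^dr(-x_i)-r\Big(\sum_{i=1}^dx_i\Big)\Big),$$

and define

$$G_1(x)=\frac{L^{-2d}}{\int\sigma_0}\sum_yZ_0(y)\,\sigma_0\big(L^3(x-y)\big),$$

where $y$ runs over $L^{-5}\mathbb Z^d\cap[-n-1,n+1]^d$.

For $x\in[-n,n]^d$, the weights multiplying $Z_0(y)$ are nonnegative and vanish unless $|x-y|\le CL^{-3}$. They form a Riemann sum of a Lipschitz function, with total $1+O(L^{-2})$. Lemma 9(i) therefore gives $|G_1-Z_0|\le C$ on this cube.

If $Z_0(y)\ne0$, then $|Z|>C_1$ on the cube of side $L^{-5}$ centered at $y$. By Lemma 9(ii), the number of nonzero terms in $G_1$ is at most

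$$8\delta|Q|L^{5d}\le Cn^d/L.$$

Next, by Lemma 7(ii) and (5), all derivatives of $U(nx)$ of order at most $3d$ are bounded by $Cn^2$. Multiply by a fixed cutoff equal to $1$ on $[-1,1]^d$, and expand in a Fourier series on $[-2,2]^d$. The coefficient of frequency $k$ is $O(n^2(1+|k|)^{-3d})$. Discarding the terms with $|k|>n^{1/d}$ causes error $O(1)$ and leaves $O(n)$ sinusoidal ridge functions.

Replace each profile by its piecewise linear interpolant with $\lceil n\rceil$ equal pieces. The resulting error is at most $C\sum_k|k|^2(1+|k|)^{-3d}\le C$. We obtain a combination of $O(n^2)$ functions $r(\ell)$ with $\ell$ affine. On the cube, each is a multiple of one block, because

$$r(\ell)=\varepsilon^{-1}r\big(1-r(1-\varepsilon\ell)\big)\qquad\text{when }\varepsilon>0\text{ and }\varepsilon\ell\le1.$$

Since $d\ge3$, (17) now shows that $Cn^d(\log L)^3/L$ blocks approximate $F$ on $[-n,n]^d$ with error at most $C$.

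Finally, let $f$ be continuous and nonconstant. Extend it to $\mathbb R^d$ by projection onto the cube, and mollify at scale $1/n$. This gives a smooth $f_n$ with

$$\|f-f_n\|\le\omega(f;1/n),\qquad|\nabla f_n|\le Cn\,\omega(f;1/n).$$

Let $\chi_0$ be a smooth cutoff supported in $[-2,2]^d$ and equal to $1$ on $[-1,1]^d$. For a suitable constant $C$, the function

$$F(x)=\chi_0(x/n)\,\frac{f_n(x/n)-f_n(0)}{C\,\omega(f;1/n)}$$

is smooth, 1-Lipschitz, and supported in $Q$. The constant function $1$ is a block. Hence $f$ is approximated within $C\omega(f;1/n)$ by at most $Cn^d(\log\log n)^3/\log n$ blocks.

For large $N$, take $n=c/t_N$ with $c$ small enough, and use $\omega(f;st)\le(1+s)\omega(f;t)$. The remaining values of $N$ are covered by the constant $f(0)$ after increasing $C$. □

*Proof of Corollary 2.* The upper bound is Theorem 1. We recall the standard argument for the lower bound. For an integer $M\ge1$, all the functions

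$$\frac12\sum_{k\in\{0,\dots,M-1\}^d}\pm\,r\Big(\frac1{2M}-\Big|x-\frac kM\Big|_\infty\Big)^\beta$$

belong to $\mathcal H^\beta$. An architecture that approximates all of them with error less than $\frac12(2M)^{-\beta}$ shatters $M^d$ points. A ReLU architecture with $W$ parameters and $D$ layers has VC-dimension $O(WD\log W)$ [6]. Here $W=O(N)$ and $D$ is bounded, so $M=\lceil C(N\log N)^{1/d}\rceil$ with $C$ large gives the claim. □

*Proof of Corollary 3.* By Wang and Sun [14], every continuous piecewise linear function on $\mathbb R^d$ with finitely many pieces is a linear combination of maxima of $d+1$ affine functions. By the constructions of Brunck et al. [15] and Zimmermann [16], each such maximum is a finite linear combination of functions

$$r\Big(\ell_0+\sum_{i=1}^{d-1}r(\ell_i)\Big),\qquad\ell_i\text{ affine}.$$

Using $r(s)=(s+|s|)/2$ inside and $r(s)=s+r(-s)$ outside, we express these through functions of the form $r(\ell-\sum_{i<d}|\ell_i|)$, with some $\ell_i$ possibly zero. On any bounded set, for small $\varepsilon>0$,

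$$r\Big(\ell-\sum_{i<d}|\ell_i|\Big)=\varepsilon^{-1}\sigma(\varepsilon\ell_1,\dots,\varepsilon\ell_{d-1},1-\varepsilon\ell).$$

The network in Theorem 1 uses only affine copies of the three fixed functions $K_{0,0}$, $\sigma_0$, and $r(x_1)$. On the cube, each copy is therefore a combination of at most $C$ pyramids. Apply Theorem 1 with $\lfloor N/C\rfloor$ blocks, and use a constant for small $N$. □

## 4. Some Discussions

The logarithmic gain comes from Lemma 6. A family of $2^J$ corners records $J2^{J-1}$ independent choices in the way its two coordinates are paired, and summation in the output layer turns these choices into plates. No decoding layer is needed.

Three factors of $\log\log N$ are lost: one in separating successive side lengths, one in using several amplitudes, and one in making the exceptional set small. We do not know whether any of them is necessary. The result is asymptotic, and our parameter choices require $n$ far beyond the range of numerical experiments.

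Some restriction on the dimension is necessary. For $d=1$, a member of $\Sigma_N$ has $O(N)$ linear pieces, so an oscillating target forces an error of at least $cN^{-\beta}$. For $d=2$, the dimension treated in [3], our proof does not apply, because a plate needs two long directions and at least one thin direction. Whether the worst-case error on $\mathcal H^\beta$ is $o(N^{-\beta/2})$ in the plane remains open.
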